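# A Short Analysis of Streaming Kolmogorov-Smirnov Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lall estimated the Kolmogorov-Smirnov statistics of data streams from quantile sketches with rank error $\epsilon n$, and stated additive error bounds of $3\epsilon$ (one sample) and $6\epsilon$ (two samples). We analyze the same two algorithms using a single chain of inequalities. The two-sample bound improves to $4\epsilon$, provided the algorithm's index estimates are within the tolerance of the sketch, which binary search can ensure. For one sample of distinct values, we prove the bound $3\epsilon$ when $\epsilon n\ge 1/3$ and the index search returns the first matching position, and $3\epsilon+1/n$ for any matching position and any $\epsilon$. Examples show that the $3\epsilon$ claim is false if any one of these three conditions is dropped. A folklore variant of the algorithms has errors $\epsilon$ and $2\epsilon$ with no such conditions.**

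## I. Introduction

Network monitors, sensors and telescopes often produce more measurements than they can keep. Their users still want to know whether the measurements follow a given distribution, or whether two sources behave alike. The Kolmogorov-Smirnov (KS) test answers both questions without a parametric model, but its usual implementation sorts the whole data set.

Lall [5] showed that a quantile sketch of each stream is enough. His analysis extracts the values in the sketch and bounds the rank gaps between neighbors. It then locates an arbitrary point in one of the gaps and adds up the errors along the way. In the one-sample case, it ends by restricting attention to the extracted values. This last step needs a further argument, because the reference distribution function keeps growing between them.

We avoid the gaps altogether. If a point $x$ has rank $r$ and the sketch has rank error $e$, then *the answers to the queries $r-e$ and $r+e+1$ lie on opposite sides of $x$*. A discrepancy at $x$ can therefore be moved to one of these two answers, where the algorithm sees it.

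### A. Contributions

- We prove Lall's one-sample bound of $3\epsilon$ in a few lines from the definition of a sketch. The proof assumes distinct data, $\epsilon n\ge1/3$, and a search that returns the first matching position. These conditions are not stated in Theorem 1 of [5], and we show that it fails without them. For distinct data and any search with error at most $\epsilon n$, the same proof gives $3\epsilon+1/n$, which can be attained.
- The same inequalities give Lall's two-sample theorem with $4\epsilon$ in place of $6\epsilon$, for any index estimates within the tolerance of the sketch.
- For completeness, we prove that a folklore variant has errors $\epsilon$ and $2\epsilon$ on all inputs.

**Organization:** Section II reviews earlier work and Section III sets up the chain of inequalities. Sections IV and V analyze the two algorithms, and Section VI treats the variant. Section VII derives the space bounds, and Section VIII concludes.

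## II. Related Work

The algorithms studied here are due to Lall [5], and we know of no other analysis of them. His method for estimating the empirical distribution function was adapted by Gregory and Jana [3]. Our two-sample proof uses the same step functions as his.

The shortest known route to a result of this kind is folklore: approximate each empirical distribution function uniformly, then apply the triangle inequality. Quantile sketches are often defined directly by such a uniform guarantee [4], [8]. Eck, Kabakci-Zorlu and Ba [1] take this route for two samples. They interpolate between $a$ approximate quantiles and obtain error $\epsilon+1/(a-1)$ per sample. These arguments concern different estimators. They do not yield Lall's one-sample theorem, because his algorithm does not compute a supremum distance between distribution functions. Our proof of that theorem builds no approximate distribution function at all.

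Shifting a rank by the error tolerance is a familiar step in work on quantile summaries, such as that of Greenwald and Khanna [2]. Our contribution is to notice that this step suffices for both algorithms.

Other streaming tests do not estimate the KS statistic of the whole stream. Nguyen [7] averages statistics over chunks of data. Lebeda and Tětek [6] test independent samples against a known distribution in polylogarithmic space.

## III. Preliminaries

### A. Problem Definition

Write the stream in sorted order as $X_1\le\dots\le X_n$. Let $R(x)=|\{i : X_i\le x\}|$ and $F_n(x)=R(x)/n$. Let $F$ be a distribution function, and let $G_m$ be the empirical distribution function of a second stream of length $m$. The statistics to be estimated are

$$D_n=\sup_x|F_n(x)-F(x)|,\qquad D_{n,m}=\sup_x|F_n(x)-G_m(x)|.$$

The data are *distinct* if $X_1<\dots<X_n$. This holds almost surely for independent samples from a continuous distribution.

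### B. Quantile Sketches

*Definition 1:* A *quantile $\epsilon$-sketch* answers each query $t\in\{1,\dots,n\}$ with a value $q_t=X_j$ such that $|j-t|\le\epsilon n$. We write $V=\{q_1,\dots,q_n\}$.

Put $e=\lfloor\epsilon n\rfloor$. Set $X_t=q_t=-\infty$ for $t<1$ and $X_t=q_t=+\infty$ for $t>n$. Then for every integer $t$,

$$X_{t-e}\le q_t\le X_{t+e}.\tag{1}$$

Given a real $x$, let $r=R(x)$, $u=q_{r-e}$ and $w=q_{r+e+1}$. Applying (1) at these two queries gives the chain

$$X_{r-2e}\le u\le X_r\le x<X_{r+1}\le w\le X_{r+2e+1}.\tag{2}$$

Lall's algorithms search the queries to assign each $v\in V$ an integer index estimate $\rho(v)$. We call the estimates *valid* if

$$|\rho(v)-R(v)|\le e\quad\text{for all }v\in V.\tag{3}$$

For distinct data, any position $t$ with $q_t=v$ is valid by Definition 1. In particular, so is the *first position* $\min\{t:q_t=v\}$, which a leftmost binary search returns when the answers are sorted. For arbitrary data, binary search finds an $s$ with $q_s\le v<q_{s+1}$. This is valid because (1) gives $X_{s-e}\le v<X_{s+e+1}$.

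At the two ends we set $\rho(-\infty)=R(-\infty)=F(-\infty)=0$, $\rho(+\infty)=R(+\infty)=n$ and $F(+\infty)=1$. Thus (3) also holds at $\pm\infty$.

## IV. One-sample Test

In our notation, the first algorithm of [5] is the following.

> **Algorithm 1.** Compute $V$ and $\rho$ from the sketch. Return
> $$\hat D=\max_{v\in V}|\rho(v)/n-F(v)|.$$

*Theorem 1:* Suppose the data are distinct.

(a) For any valid index estimates, $D_n-3\epsilon-1/n\le\hat D\le D_n+\epsilon$.

(b) If the estimates are first positions and $\epsilon n\ge1/3$, then $|\hat D-D_n|\le3\epsilon$.

*Proof:* By (3), each term in the maximum is at most $|F_n(v)-F(v)|+\epsilon$, so $\hat D\le D_n+\epsilon$.

For the other direction, fix $x$ and take $r,u,w$ as in (2). Since $u\le x<w$, and since $|\rho(v)/n-F(v)|\le\hat D$ also holds at $v=\pm\infty$,

$$F_n(x)-F(x)\le \frac rn-F(u)\le\hat D+\frac{r-\rho(u)}{n},$$

$$F(x)-F_n(x)\le F(w)-\frac rn\le\hat D+\frac{\rho(w)-r}{n}.$$

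The ends of (2) give $R(u)\ge r-2e$ and, by distinctness, $R(w)\le r+2e+1$. By (3), the two numerators on the right are therefore at most $3e$ and $3e+1$. This proves (a).

With first positions, $w=q_{r+e+1}$ gives $\rho(w)-r\le e+1$. This is at most $3\epsilon n$ when $\epsilon n\ge1/3$, which proves (b). ■

### A. Why the Conditions Are Needed

The following examples are not used in any proof. They show that Theorem 1 of [5] needs the qualifications in (b).

*The choice of position.* Let $e\ge1$, $n=4e+2$, $\epsilon=e/n$ and $X_i=i$. Let the sketch answer $e+1$ to the first $2e+1$ queries and $3e+2$ to the rest. Suppose the search returns the last matching positions, $n/2$ and $n$. For $F$ uniform on $[e,e+2]$, we get $\hat D=0$. Letting $x$ increase to $e+2$ shows that

$$D_n\ge1-\frac{e+1}{n}=3\epsilon+\frac1n.$$

So the lower bound in (a) is attained. The two answers have ranks $2\epsilon n+1$ apart, so the gap bound in Observation 1 of [5] also needs a rounding correction.

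*Small $\epsilon$.* Take the same data, sketch and $F$ with $e=0$, so that $n=2$. For any $\epsilon<1/6$, that is, $\epsilon n<1/3$, the index estimates are exact. The error is nevertheless $1/2>3\epsilon$.

*Repeated values.* Let every $X_i$ be $0$. For $F$ uniform on $[0,1]$ we get $\hat D=\rho(0)/n$, and for $F$ uniform on $[-1,0]$ we get $\hat D=1-\rho(0)/n$. In both cases $D_n=1$. Whatever index the search returns, one of the two errors is at least $1/2$.

## V. Two-Sample Test

Each stream now has its own $\epsilon$-sketch, with answer sets $V$ and $V'$. Let $A(x)=\rho(v)/n$, where $v$ is the largest element of $V\cup\{-\infty\}$ that is at most $x$. Define $B(x)$ in the same way from the second sketch. Thus $A$ is zero to the left of $V$, a case that the pseudocode in [5] leaves implicit. The second algorithm of [5] is the following.

> **Algorithm 2.** Compute $A$ and $B$ from the sketches. Return
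> $$\hat D=\max_{x\in V\cup V'}|A(x)-B(x)|.$$

*Theorem 2:* If the index estimates for both streams are valid, then $|\hat D-D_{n,m}|\le4\epsilon$. The data need not be distinct.

*Proof:* Fix $x$, and let $v$ be as in the definition of $A(x)$. The value $u$ in (2) is a candidate for $v$, so $X_{r-2e}\le u\le v\le x$. Hence $r-2e\le R(v)\le r$, and (3) gives

$$-3\epsilon\le A(x)-F_n(x)\le\epsilon.$$

Likewise $B(x)-G_m(x)$ lies in $[-3\epsilon,\epsilon]$. This interval has length $4\epsilon$, so $A-B$ is everywhere within $4\epsilon$ of $F_n-G_m$. Finally, $A-B$ is a right-continuous step function that starts at zero and jumps only on $V\cup V'$. Therefore $\hat D=\sup_x|A(x)-B(x)|$. ■

## VI. A Variant Without Side Conditions

All the exceptions in Section IV-A disappear if we treat the $n$ answers as a substitute sample. Let

$$\tilde F(x)=\frac1n\,|\{1\le t\le n:q_t\le x\}|,$$

and define $\tilde G$ similarly for the second stream. This is an instance of the folklore method of Section II.

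*Theorem 3:* For all data and all $\epsilon>0$, the quantity $\sup_x|\tilde F(x)-F(x)|$ is within $\epsilon$ of $D_n$, and $\sup_x|\tilde F(x)-\tilde G(x)|$ is within $2\epsilon$ of $D_{n,m}$.

*Proof:* Let $r=R(x)$. By (1), $q_t\le X_r\le x$ for $t\le r-e$, and $q_t\ge X_{r+1}>x$ for $t>r+e$. Hence $|\tilde F(x)-F_n(x)|\le\epsilon$, and similarly $|\tilde G(x)-G_m(x)|\le\epsilon$. Both claims follow from the triangle inequality. ■

Computing $\tilde F$ takes $n$ queries and one counter for each element of $V$. Each supremum is then found by checking the values and left limits at the sketch answers. No index search is needed.

## VII. Picking $\epsilon$

As in [5], the space bounds use an existing sketch. Greenwald and Khanna [2] give a deterministic one-pass quantile $\epsilon$-sketch that occupies $O(\epsilon^{-1}\log(2+\epsilon n))$ words and answers queries with stored values. This is the only outside result we use, and Theorems 1–3 do not depend on it.

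Fix a precision $\delta>0$, and suppose the stream lengths are known when $\epsilon$ is chosen. The one-sample test compares $\sqrt n\,D_n$ with a critical value. Take $\epsilon=\delta/(3\sqrt n)$. For distinct data and $n\ge\delta^{-2}$, Theorem 1(b) gives $\sqrt n\,D_n$ to within $\delta$, using $O(\sqrt n\log n)$ words. The variant in Theorem 3 does the same for all data.

The two-sample test uses $\sqrt{nm/(n+m)}\,D_{n,m}$. Suppose $m\le n$, so that the scaling factor is at most $\sqrt m$, and take $\epsilon=\delta/(4\sqrt m)$. Theorem 2 then gives the scaled statistic to within $\delta$, using $O(\sqrt m\log n)$ words per sketch. This recovers the $O(\sqrt n\log n)$ bound of [5], and improves it when one stream is much shorter than the other.

## VIII. Conclusions

Both of Lall's algorithms can be analyzed by bracketing a point between the answers to two sketch queries. With valid index estimates, the two-sample error is at most $4\epsilon$. On distinct data, the one-sample error is at most $3\epsilon+1/n$, and at most $3\epsilon$ if first positions are used and $\epsilon n\ge1/3$. For data that may contain repeated values, the one-sample test should use the variant of Section VI, which needs the same sketch and has a smaller error bound.
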